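# A Short Proof of Stability and Linear Convergence for Federated LQR over Noisy and Lossy Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives an elementary proof of the main theorem of Rostami, Talebi, and Kia on ResiFedLQR, a federated LQR method whose agents send random scalar projections of their gradient estimates over a noisy and lossy uplink. The original proof bounds dropout, projection, and channel errors separately and invokes the matrix Bernstein inequality twice. We show that the dropout error is zero outside an event that the theorem already pays for. The other two errors form a single sum, which is controlled by an exponential moment of the received scalars. One concentration lemma and one descent lemma, both proved in full, then give the theorem with its original hypotheses, constants, and probability. The same argument removes the need for a large fleet and allows a stepsize bound that does not depend on the channel.**

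## I. Introduction

A fleet of similar systems can share the cost of learning a linear quadratic regulator (LQR) by sending gradient estimates to a server that maintains one common gain. If the uplink loses or corrupts packets, a bad update may destabilize some agent. Rostami, Talebi, and Kia [1] address this with ResiFedLQR, in which each packet carries one random projection of a local estimate. Their main theorem [1, Th. 1] states that, with high probability, all iterates stabilize the fleet and the average cost approaches a neighborhood of its minimum at a linear rate.

Most of their proof concerns the communication error, which is split into three parts. The dropout and projection parts are each bounded by the matrix Bernstein inequality [2]. The channel noise is bounded coordinate by coordinate. Two Chernoff bounds then control the random denominators, and the pieces are recombined. This article asks two questions: *(RQ1) Can one elementary estimate replace this analysis with no loss in the theorem? (RQ2) Which restrictions in the theorem come only from its proof?*

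*Related Work:* The LQR cost is gradient dominated [3], smooth, and coercive [4], and agents with similar dynamics have similar gradients [5]. Like [1], we take these model properties from the literature. Scalar communication for federated LQR was introduced over an ideal channel in [6]. Rollout allocation [7] and client drift [8] have also been studied with exact reception. We know of no proof of [1, Th. 1] other than the original.

The general tools used here are known. Bounding a vector sum through the hyperbolic cosine of its norm goes back to Pinelis and Sakhanenko [9], [10], and the short derivation by symmetrization also appears in [11, Lemma C.1]. The descent identity is standard for inexact gradients [12], [13], as is the continuity argument that keeps a step in a sublevel set [14]. From [1] we retain the averaged gradient-domination inequality, the binomial bound on packet counts, and the induction over rounds. The authors of [1] also remark, in their Section V-F, that the dropout error vanishes when all agents are active, although their proof does not use this.

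*Contributions:* We reprove [1, Th. 1] without invoking any lemma proved in [1] or any concentration theorem beyond Markov's inequality.

- We remove the dropout analysis. The event that controls the packet counts already makes every agent active.
- We treat projection error and channel noise together. A received scalar $y$ is decoded into a vector of norm exactly $\sqrt d\,|y|$, so it suffices to bound $\mathbb E\cosh(\alpha y)$ for a suitable $\alpha$.
- We obtain, with no further work, a guarantee that is informative for any fleet size and has a better rate, radius, and stepsize range.

*Outline:* Sections II and III recall the problem and the algorithm. Section IV states the two lemmas and the theorem and compares the two proofs. Section V concludes. The proofs are collected in the appendix.

*Notation:* We write $[M]=\{1,\dots,M\}$. Gains in $\mathbb R^{n_u\times n_x}$ are treated as vectors in $\mathbb R^d$, $d=n_un_x$, with Euclidean (Frobenius) norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, and $\sigma_{\min}$ is the least eigenvalue of a positive definite matrix. We call $w$ sub-Gaussian with proxy $\sigma^2$ if $\mathbb Ee^{\alpha w}\le e^{\alpha^2\sigma^2/2}$ for all real $\alpha$. This implies $\mathbb Ew=0$.

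## II. Problem Formulation and Objective

The setting is that of [1]. Agent $n\in[M]$ has dynamics $x_{k+1}=A^{(n)}x_k+B^{(n)}u_k$ and applies $u_k=-Kx_k$. For $Q,R\succ0$, the individual and average costs are

$$
J^{(n)}(K)=\mathbb E\sum_{k\ge0}\bigl(x_k^\top Qx_k+u_k^\top Ru_k\bigr),\qquad J_{\rm avg}=\frac1M\sum_{n=1}^MJ^{(n)}.
$$

Let $\mathcal S^{(n)}$ be the set of gains for which $A^{(n)}-B^{(n)}K$ is Schur stable, and let $\mathcal S=\bigcap_n\mathcal S^{(n)}$.

**Assumption 1** (Initial states). All agents draw $x_0$ from one distribution, with $\Sigma_0=\mathbb E[x_0x_0^\top]$ and $\mu_0=\sigma_{\min}(\Sigma_0)>0$.

**Assumption 2** (Similar dynamics). For some pair $(A,B)$ and all $n$, $\|A^{(n)}-A\|_2\le\epsilon_1$ and $\|B^{(n)}-B\|_2\le\epsilon_2$.

**Assumption 3** (Initial gain). Learning starts from a gain $K_0\in\mathcal S$.

**Assumption 4** (Uplink). Each packet is lost with probability $p_{\rm drop}\in[0,1)$. A delivered scalar is perturbed by additive sub-Gaussian noise with proxy $\sigma_{\rm ch}^2$. All losses and noises are mutually independent, and independent of the randomness used for rollouts and encoding.

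Define the optimality gap and the initial sublevel set by

$$
F(K)=J_{\rm avg}(K)-\inf_{\mathcal S}J_{\rm avg},\qquad \mathcal S_c=\{K\in\mathcal S:F(K)\le F(K_0)\}.
$$

For the iterate $K_t$, write $F_t=F(K_t)$ and $g_t=\nabla J_{\rm avg}(K_t)$.

In round $t$, agent $n$ computes a zeroth-order gradient estimate $\tilde g_{t,n}$ from rollouts. The theorem of [1] assumes that, for given $\varepsilon>0$ and $\delta_{\rm ZO}\in(0,1)$,

$$
\mathbb P\Bigl(\max_n\|\tilde g_{t,n}-\nabla J^{(n)}(K_t)\|\le\varepsilon\Bigm|K_t\Bigr)\ge1-\delta_{\rm ZO}\quad\text{whenever }K_t\in\mathcal S_c. \tag{1}
$$

The objective is to show that, over a horizon $T\ge1$, the iterates stay in $\mathcal S_c$ and $F_t$ obeys a geometric bound with an explicit residual.

## III. Scalar Messages and ResiFedLQR

The theorem concerns the projection encoding, called gradient-level (GL) encoding in [1]. In round $t$, agent $n$ and the server share directions $v_{t,n,s}\in\mathbb R^d$, $s\in[N_{\rm sc}]$. As in [1], these are modeled as fresh independent draws from any distribution with

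$$
\mathbb E[vv^\top]=I,\qquad \|v\|^2=d\ \text{ almost surely}. \tag{2}
$$

The agent sends each number $v_{t,n,s}^\top\tilde g_{t,n}$ in its own packet. For $s$ in the delivered set $\mathcal R_{t,n}$, the server receives

$$
y_{t,n,s}=v_{t,n,s}^\top\tilde g_{t,n}+w_{t,n,s}.
$$

The count $N_{t,n}=|\mathcal R_{t,n}|$ is binomial with mean $\nu=(1-p_{\rm drop})N_{\rm sc}>0$. The *active* agents are $\mathcal A_t=\{n:N_{t,n}>0\}$. If there are none, $K_{t+1}=K_t$. Otherwise

$$
\widehat g_t=\frac1{|\mathcal A_t|}\sum_{n\in\mathcal A_t}\frac1{N_{t,n}}\sum_{s\in\mathcal R_{t,n}}y_{t,n,s}v_{t,n,s},\qquad K_{t+1}=K_t-\eta\,\widehat g_t. \tag{3}
$$

Let $N_t^{\rm up}$ count the rounds before $t$ in which some agent is active.

## IV. Stability and Convergence Analysis

Sections IV-A to IV-D answer RQ1, and Section IV-E answers RQ2. Assumptions 1–4 and conditions (1)–(2) hold throughout.

### A. Error Decomposition

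We only need to consider rounds in which $N_{t,n}\ge\nu/2$ for every $n\in[M]$. Since $\nu>0$, all agents are then active, and (3) gives

$$
\widehat g_t-g_t=\underbrace{\sum_{n=1}^M\sum_{s\in\mathcal R_{t,n}}\frac{y_{t,n,s}v_{t,n,s}-\tilde g_{t,n}}{MN_{t,n}}}_{e_t^{\rm rec}}+\underbrace{\frac1M\sum_{n=1}^M\bigl(\tilde g_{t,n}-\nabla J^{(n)}(K_t)\bigr)}_{e_t^{\rm ZO}}. \tag{4}
$$

The second term is controlled by (1). The first is a weighted average over packets, whose weights sum to one and are at most $2/(M\nu)$. We do not split it further.

### B. Properties of the Costs

The constants in the theorem come from three known facts about LQR costs. None of them involves the algorithm or the channel.

*Smoothness* [4, Lemmas 3.6–3.7]. Each $J^{(n)}$ is real analytic on the open set $\mathcal S^{(n)}$, and it diverges as $K\to\partial\mathcal S^{(n)}$ or $\|K\|\to\infty$. The costs are nonnegative, so $J_{\rm avg}$ has the same properties on $\mathcal S$, and $\mathcal S_c$ is compact.

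Let $r_c>0$ be half the distance from $\mathcal S_c$ to the complement of $\mathcal S$. The closed $r_c$-neighborhood $\mathcal S_c^+$ of $\mathcal S_c$ is a compact subset of $\mathcal S$ that contains $\mathcal S_c$ in its interior. (If $\mathcal S=\mathbb R^d$, then all $B^{(n)}=0$ and $J_{\rm avg}$ is quadratic. Everything below then holds with $r_c=\infty$ and $\mathcal S_c^+=\mathbb R^d$.)

*Gradient domination* [3, Lemmas 1 and 11]. For $K\in\mathcal S^{(n)}$, let $\Sigma_K=\sum_k\mathbb E[x_kx_k^\top]\succeq\Sigma_0$ and $E_K=\frac12\nabla J^{(n)}(K)\Sigma_K^{-1}$. Let $J^{(n)}_\star$ and $\Sigma^{(n)}_\star$ be the values of $J^{(n)}$ and $\Sigma_K$ at the agent's optimal gain. Then

$$
J^{(n)}(K)-J^{(n)}_\star\le\|\Sigma^{(n)}_\star\|_2\,\|E_K\|^2/\sigma_{\min}(R).
$$

Since $\|E_K\|\le\|\nabla J^{(n)}(K)\|/(2\mu_0)$, it follows that

$$
\|\nabla J^{(n)}(K)\|^2\ge2\mu_c\bigl(J^{(n)}(K)-J^{(n)}_\star\bigr),\qquad \mu_c=\min_n\frac{2\mu_0^2\,\sigma_{\min}(R)}{\|\Sigma^{(n)}_\star\|_2}. \tag{5}
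$$

*Heterogeneity* [5, Lemma 3]. Under Assumption 2, the gradients of two agents at $K$ differ by at most $2\epsilon_1h_1(K)+2\epsilon_2h_2(K)$, for explicit functions $h_1,h_2$ that are bounded on $\mathcal S_c$. Let $\bar h_1,\bar h_2$ be their suprema over $\mathcal S_c$ and over the agents. With $b_{\rm het}=(\epsilon_1\bar h_1+\epsilon_2\bar h_2)^2$, as in [1],

$$
\|\nabla J^{(i)}(K)-\nabla J^{(j)}(K)\|\le2\sqrt{b_{\rm het}},\qquad K\in\mathcal S_c,\ \ i,j\in[M]. \tag{6}
$$

Our proof works for any number $b_{\rm het}$ that satisfies (6).

Finally, define the finite constants

$$
L_c=\max\Bigl\{\mu_c,\ \sup_{\mathcal S_c^+}\|\nabla^2J_{\rm avg}\|_2\Bigr\},\qquad G_c=\sup_{\mathcal S_c}\|\nabla J_{\rm avg}\|.
$$

### C. Reconstruction Error

The next lemma bounds all of $e_t^{\rm rec}$. In the application, $i$ runs over the delivered packets of the whole fleet.

**Lemma 1** (Average of decoded packets). *Let $v_1,w_1,\dots,v_m,w_m$ be independent, where each $v_i$ satisfies (2) and each $w_i$ is sub-Gaussian with proxy $\sigma^2$. Fix weights $\beta_i\in[0,\kappa]$ with sum one, a number $H>0$, and vectors $z_i\in\mathbb R^d$ with $\|z_i\|+\sigma\le H$. Put $y_i=v_i^\top z_i+w_i$. Then, for $a\in(0,1)$,*

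$$
\mathbb P\Bigl(\Bigl\|\sum_i\beta_i(y_iv_i-z_i)\Bigr\|>aH\Bigr)\le2\exp\Bigl(-\frac{a^2}{16\,d\kappa}\Bigr).
$$

### D. Descent, Stability, and Convergence

Consider a relative error $a\in(0,1)$, an additive error $b\ge0$, a stepsize $\eta$, and a residual level $\Phi$ such that

$$
0<\eta\le\frac1{L_c},\qquad \frac1{\mu_c}\Bigl[b_{\rm het}+\frac{b^2}{2(1-a)^2}\Bigr]\le\Phi\le F_0. \tag{7}
$$

Write $\varrho=1-\eta\mu_c(1-a)\in(0,1)$.

**Lemma 2** (One step). *Let (7) hold, let $K\in\mathcal S_c$ and $g=\nabla J_{\rm avg}(K)$, and suppose $\|\widehat g-g\|\le a\|g\|+b$. Then $K-\eta\widehat g\in\mathcal S_c$ and*

$$
F(K-\eta\widehat g)-\Phi\le\varrho\,\bigl(F(K)-\Phi\bigr).
$$

A union bound over the rounds joins the two lemmas.

**Proposition 1** (Guarantee over the horizon). *Let (7) hold with $b\ge\varepsilon+a(\varepsilon+2\sqrt{b_{\rm het}}+\sigma_{\rm ch})$. With probability at least*

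$$
1-T\bigl(\delta_{\rm ZO}+Me^{-\nu/8}+2e^{-a^2M\nu/(32d)}\bigr), \tag{8}
$$

*all agents are active in every round $t<T$, and*

$$
K_t\in\mathcal S_c,\qquad F_t-\Phi\le\varrho^{\,t}(F_0-\Phi)\qquad\text{for all }t\le T.
$$

The theorem of [1] follows by substituting its constants. For $\delta\in(0,1)$, with the value $C=2$ of [1] inserted, these are

$$
q_{\rm act}=1-p_{\rm drop}^{N_{\rm sc}},\qquad \lambda_T=\log\frac{6dT}\delta,\qquad \theta=\sqrt{\frac{d\lambda_T}{Mq_{\rm act}\nu}},\qquad \Delta_{\max}=2\sqrt{b_{\rm het}}+2\varepsilon,
$$

$$
\bar a=8\theta,\qquad \bar b=\varepsilon+\bar a(\varepsilon+\Delta_{\max}+\sigma_{\rm ch})+4\Biggl[\sqrt{\frac{(1-q_{\rm act})\lambda_T}{Mq_{\rm act}^2}}+\frac{\lambda_T}{Mq_{\rm act}}\Biggr]\Delta_{\max}.
$$

**Theorem 1** (Rostami, Talebi, and Kia [1, Th. 1]). *Suppose that $\theta<1/8$,*

$$
\bar F:=\frac1{\mu_c}\Bigl[b_{\rm het}+\frac{3\bar b^{\,2}}{(1-\bar a)^2}\Bigr]\le F_0,\qquad 0<\eta\le\min\Bigl\{\frac{1-\bar a}{2L_c(1+\bar a)^2},\ \frac{r_c}{(1+\bar a)G_c+\bar b}\Bigr\}.
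$$

*Then $\rho:=1-\eta\mu_c(1-\bar a)/2$ lies in $[\frac34,1)$. With probability at least*

$$
1-\delta-T\bigl(e^{-Mq_{\rm act}/8}+Me^{-\nu/8}+\delta_{\rm ZO}\bigr),
$$

*the following hold for all $t\le T$:*

*(i) (Stability) $K_t\in\mathcal S_c\subseteq\mathcal S$;*

*(ii) (Convergence) $F_t\le\rho^{N_t^{\rm up}}F_0+\bigl(1-\rho^{N_t^{\rm up}}\bigr)\bar F$.*

### E. Discussion of the Guarantees

*a) Comparison of the proofs.* Both proofs start from the facts in Section IV-B. Table I lists where they differ afterwards. The original also depends on the matrix Bernstein inequality, whose proof in [2] rests on Lieb's concavity theorem. The appendix here contains the entire probabilistic argument.

**Table I.** Steps in the two proofs.

| Task | Proof in [1] | This proof |
|---|---|---|
| Number of active agents | A second Chernoff bound | Equal to $M$ |
| Dropout error | Matrix Bernstein | Equal to zero |
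| Projection error and channel noise | Matrix Bernstein, then a sub-Gaussian bound with a union over $d$ coordinates | One scalar moment bound |
| Total error | Four terms, recombined in Lemma 5 and Corollary 1 of [1] | The two terms in (4) |
| Descent | Separate bounds on the cross and quadratic terms, then Young's inequality | One identity and convexity of the square |

*b) Fleet size and required redundancy.* The term $Te^{-Mq_{\rm act}/8}$ makes Theorem 1 vacuous when $M\le8\log T$, however many packets are sent. For $T=1000$ this excludes all $M\le55$, and [1] lists moderate fleets as future work. Proposition 1 has no such term. Suppose $\delta_{\rm ZO}\le\delta/(3T)$ and

$$
N_{\rm sc}\ge\frac1{1-p_{\rm drop}}\max\Bigl\{8\log\frac{3MT}\delta,\ \frac{32\,d}{a^2M}\log\frac{6T}\delta\Bigr\}.
$$

Then each failure term in (8) contributes at most $\delta/3$, so the guarantee holds with probability at least $1-\delta$ for any $M\ge1$. This rule is still conservative: it asks for more packets than the experiments in [1] use.

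*c) Stepsize, rate, and radius.* Proposition 1 allows every $\eta\le1/L_c$. At $a=\bar a$ and the same stepsize, $1-\varrho=2(1-\rho)$. The factor $3$ in $\bar F$ becomes $1/2$, and both dropout terms of $\bar b$ can be omitted. Channel noise is still limited, through the requirement $\Phi\le F_0$.

*d) Answers to the research questions.* For RQ1, Lemma 1 and one binomial tail bound replace the whole communication analysis. For RQ2, the large-fleet requirement, the dropout terms in the radius, and the dependence of the stepsize bound on the channel all come from the original proof.

## V. Conclusion

This paper proved the stability and convergence theorem for ResiFedLQR from one elementary concentration estimate and one descent step. Once every agent delivers half of its expected packets, the communication error is a single weighted sum of independent centered vectors. Its size is governed by the scalars that the server receives. The resulting guarantee contains the original theorem and extends it to small fleets. Neither guarantee is informative when $\nu\le8\log(MT)$, and that regime calls for a different argument.

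## Appendix

### A. Proof of Lemma 1

*Step 1 (reduction to norms).* The function $\cosh\sqrt u=\sum_ku^k/(2k)!$ is convex on $[0,\infty)$. For $x,z\in\mathbb R^d$, the two numbers $\|x\pm z\|^2$ lie between the two numbers $(\|x\|\pm\|z\|)^2$ and have the same sum. Hence

$$
\tfrac12\bigl(\cosh\|x+z\|+\cosh\|x-z\|\bigr)\le\cosh\|x\|\cosh\|z\|.
$$

Let $Z$ be an integrable random vector and $Z'$ an independent copy. Then

$$
\begin{aligned}
\mathbb E\cosh\|x+Z-\mathbb EZ\|&\le\mathbb E\cosh\|x+Z-Z'\|\\
&\le\cosh\|x\|\;\mathbb E\cosh\|Z-Z'\|\le\cosh\|x\|\;\mathbb E\cosh\|2Z\|.
\end{aligned}\tag{9}
$$

The first inequality is Jensen's, for the convex function $\cosh\|\cdot\|$. The second uses the previous display and the symmetry of $Z-Z'$. The third holds because $Z-Z'$ is the midpoint of $2Z$ and $-2Z'$.

*Step 2 (one received scalar).* Put

$$
\gamma=\frac a{8d\kappa H},\qquad Z_i=\gamma\beta_iy_iv_i,\qquad \alpha_i=2\gamma\beta_i\sqrt d.
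$$

By (2), we have $\mathbb EZ_i=\gamma\beta_iz_i$, $\|2Z_i\|=\alpha_i|y_i|$, and $|\alpha_iv_i^\top z_i|\le2\gamma\kappa dH\le1$. Average first over $w_i$, and then use $\cosh u\le1+u^2$ for $|u|\le1$:

$$
\mathbb E\cosh(\alpha_iy_i)\le e^{\alpha_i^2\sigma^2/2}\,\mathbb E\cosh(\alpha_iv_i^\top z_i)\le e^{\alpha_i^2\sigma^2/2}\bigl(1+\alpha_i^2\|z_i\|^2\bigr)\le e^{\alpha_i^2H^2}.
$$

*Step 3 (tail bound).* Let $S=\sum_i\beta_i(y_iv_i-z_i)$, so that $\gamma S=\sum_i(Z_i-\mathbb EZ_i)$. Apply (9) to one summand at a time, conditioning on the others. Since $\sum_i\beta_i^2\le\kappa$,

$$
\mathbb E\cosh\|\gamma S\|\le\prod_ie^{\alpha_i^2H^2}\le e^{4\gamma^2d\kappa H^2}=e^{\gamma aH/2}.
$$

Markov's inequality and $\cosh u\ge e^u/2$ give $\mathbb P(\|S\|>aH)\le2e^{-\gamma aH/2}=2e^{-a^2/(16d\kappa)}$. ∎

### B. Proof of Lemma 2

Let $g^{(n)}=\nabla J^{(n)}(K)$. By (6), $2\langle g^{(i)},g^{(j)}\rangle\ge\|g^{(i)}\|^2+\|g^{(j)}\|^2-4b_{\rm het}$. Average over $i,j$, and use (5) with $\frac1M\sum_nJ^{(n)}_\star\le\inf_{\mathcal S}J_{\rm avg}$. This gives

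$$
\|g\|^2\ge2\mu_cF(K)-2b_{\rm het}.
$$

By convexity of the square, $\|\widehat g-g\|^2\le a\|g\|^2+b^2/(1-a)$. These two bounds and (7) imply

$$
\tfrac12\bigl(\|g\|^2-\|\widehat g-g\|^2\bigr)\ge\mu_c(1-a)\bigl(F(K)-\Phi\bigr). \tag{10}
$$

Let $h$ be the largest number in $[0,\eta]$ such that the segment from $K$ to $K-h\widehat g$ lies in the closed set $\mathcal S_c^+$. Taylor's theorem, $hL_c\le1$, and (10) give

$$
\begin{aligned}
F(K-h\widehat g)&\le F(K)-h\langle g,\widehat g\rangle+\tfrac h2\|\widehat g\|^2\\
&=F(K)-\tfrac h2\bigl(\|g\|^2-\|\widehat g-g\|^2\bigr)\\
&\le F(K)-h\mu_c(1-a)\bigl(F(K)-\Phi\bigr).
\end{aligned}
$$

Since $h\mu_c\le1$, the last expression is a convex combination of $F(K)$ and $\Phi$, so it is at most $F_0$. Thus $K-h\widehat g$ lies in $\mathcal S_c$, and hence in the interior of $\mathcal S_c^+$. Maximality forces $h=\eta$, which proves both claims. ∎

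### C. Proof of Proposition 1

Call round $t$ *good* if all agents are active and $\|\widehat g_t-g_t\|\le a\|g_t\|+b$. Condition on a value $K_t\in\mathcal S_c$. By Markov's inequality,

$$
\mathbb P(N_{t,n}<\nu/2)\le2^{\nu/2}\,\mathbb E2^{-N_{t,n}}=2^{\nu/2}\Bigl(1-\frac{1-p_{\rm drop}}2\Bigr)^{N_{\rm sc}}\le(2/e)^{\nu/2}\le e^{-\nu/8}.
$$

Together with (1), this shows that, except with probability at most $\delta_{\rm ZO}+Me^{-\nu/8}$, every agent satisfies

$$
N_{t,n}\ge\nu/2>0,\qquad \|\tilde g_{t,n}-\nabla J^{(n)}(K_t)\|\le\varepsilon.
$$

Condition further on delivered sets and local estimates with these properties. The directions and noises keep their joint distribution. Identity (4) holds with $\|e_t^{\rm ZO}\|\le\varepsilon$, and (6) gives

$$
\|\tilde g_{t,n}\|+\sigma_{\rm ch}\le H:=\|g_t\|+2\sqrt{b_{\rm het}}+\varepsilon+\sigma_{\rm ch}.
$$

Apply Lemma 1 to $e_t^{\rm rec}$ with $\kappa=2/(M\nu)$. Except with probability at most $2e^{-a^2M\nu/(32d)}$,

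$$
\|\widehat g_t-g_t\|\le aH+\varepsilon\le a\|g_t\|+b,
$$

so the round is good.

Now take a union bound over the $T$ events "$K_t\in\mathcal S_c$ and round $t$ is not good." With probability at least (8), none of them occurs. Since $K_0\in\mathcal S_c$, Lemma 2 then shows by induction that every round is good, that $K_t\in\mathcal S_c$, and that $F_t-\Phi\le\varrho^{\,t}(F_0-\Phi)$. ∎

### D. Proof of Theorem 1

The choice $(a,b,\Phi)=(\bar a,\bar b,\bar F)$ meets the hypotheses of Proposition 1, because $\bar a<1$, $\Delta_{\max}\ge2\sqrt{b_{\rm het}}$, $3\ge\frac12$, and $\eta\le1/(2L_c)$. Moreover,

$$
\frac{\bar a^2M\nu}{32d}=\frac{2\lambda_T}{q_{\rm act}}\ge\lambda_T,\qquad 2Te^{-\lambda_T}\le\delta,
$$

so (8) is at least the claimed probability. From $\eta\mu_c\le\frac12$ we get $\rho\in[\frac34,1)$.

On the event of Proposition 1, claim (i) holds and $N_t^{\rm up}=t$. Since $0<\varrho\le\rho$ and $\bar F\le F_0$, we also have $F_t-\bar F\le\rho^{\,t}(F_0-\bar F)$, which is (ii). ∎
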